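# On the Volume Lost in the Pairwise Computation of Outer Ellipsoids of a Minkowski Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outer ellipsoid for the Minkowski sum of $K$ ellipsoids in $\mathbb R^d$ is commonly computed by merging two at a time, with minimum volume at each merge. We ask how much this loses against optimizing all parameters jointly, as measured by the $d$-th root $\rho$ of the volume ratio. We give an exact formula for the worst case of every bracketing of the sum. For the sequential recursion it equals $e^{(K-2)/(2e)}$, and for the best bracketing fixed in advance it is $\exp(\Theta(\log^2K))$. A uniformly random order loses a power of $K$. In contrast, any collection of ellipsoids can be reordered so that the sequential recursion has $\rho$ below an absolute constant, independent of $K$, $d$ and the conditioning of the data.

## I. Introduction

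The Minkowski sum $\mathcal E_1\dot+\cdots\dot+\mathcal E_K$ of ellipsoids consists of all vectors $z_1+\dots+z_K$ with $z_k\in\mathcal E_k$. Reach sets are a basic example. If the initial state and the inputs of the system $z(t+1)=F(t)z(t)+\nu(t)$ range over ellipsoids, then each time step adds one summand to the reach set.

Such a sum is usually replaced by an outer ellipsoid from a standard parameterized family [3]–[6]. The smallest member of this family can be found by optimizing all $K$ parameters jointly [6], [7], [9]. A popular alternative replaces two summands by their minimum volume outer ellipsoid (MVOE) in the family, and repeats until one ellipsoid is left. Halder [1] gave fast algorithms for this two-summand step, and reduced the general problem to it on the grounds that the pairwise recursion recovers the optimal parameters.

That reduction is exact for the trace criterion, but not in general for the volume [6]. The numerical evidence suggests a small gap. The two areas differ only in the sixth digit in the four-ellipse example of [1], and by less than nine percent for eleven ellipses in [2, Table I]. We know of no earlier worst-case analysis of this gap, or of its dependence on how the sum is arranged.

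Let $\rho\ge1$ be the $d$-th root of the ratio of the pairwise volume to the jointly optimal volume. This paper makes three contributions.

1. We determine the supremum of $\rho$ exactly for every bracketing (Theorem 1). For the sequential recursion it is $e^{(K-2)/(2e)}$ (Corollary 2). No bracketing chosen without looking at the data gives a dimension-free bound polynomial in $K$ (Theorem 3).
2. We show that for a uniformly random order, the worst case of $\mathbb E\log\rho$ is of order $\log K$ (Theorem 4).
3. We give a randomized algorithm that orders any input so that $\mathbb E\log\rho\le45$ (Theorem 5). The constant is far from optimized, but it cannot be less than $1/4$ (Proposition 1).

The closest quantitative work comes from streaming algorithms. Makarychev, Manoj and Ovsiankin [10] study recursive outer ellipsoids for convex hulls rather than sums. For rank-one summands, the jointly optimal parameters are normalized $\ell_1$ Lewis weights [11]. The sequential recursion resembles the online Lewis weights of [12], [13], whose bounds involve a condition number.

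Section IV borrows three ideas. The first is the square-root contraction of the Lewis weight iteration [11]. The second is the exchange argument showing that a uniform sample controls the sum of leverage scores [14], which was applied to random orders in [15]. The third is to build an order from its last element backwards, as in the proof of the Steinitz lemma in [16]. All the facts we use are proved below.

Section II sets up the joint and pairwise problems. Section III analyzes fixed bracketings, and Section IV treats the choice of order. Section V gives explicit examples, and Section VI concludes.

### Preliminaries

*1) Notations.* We write $\mathbb S^d_+$ for the positive definite $d\times d$ matrices, $\preceq$ for the semidefinite order, and $\tau:=d^{-1}\operatorname{trace}$. Logarithms are natural unless a base is shown. We put $\eta(t):=-t\log t$, with $\eta(0)=0$. For probability vectors, $\mathrm{KL}(x\|y):=\sum_kx_k\log(x_k/y_k)\ge0$.

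For $A\succ0$ and $B\succeq0$, the *share* of $A$ against $B$ is
$$s(A,B):=\tau\big((A+B)^{-1}A\big)=1-\tau\big((A+B)^{-1}B\big).$$
The two expressions show that $s$ is nonincreasing in $B$ and nondecreasing in $A$. For $c>0$,
$$s(cA,cB)=s(A,B),\qquad s(cA,B)\le\max\{1,c\}\,s(A,B).\tag{1}$$

*2) Ellipsoids.* Centers add under Minkowski sums, so we place them all at the origin. For $Q\in\mathbb S^d_+$, the ellipsoid $\mathcal E(Q):=\{z:z^\top Q^{-1}z\le1\}$ has volume proportional to $\sqrt{\det Q}$.

## II. Joint and Pairwise Outer Ellipsoids

### A. The Joint Problem

Fix $K\ge2$ and $Q_1,\dots,Q_K\in\mathbb S^d_+$. For every positive probability vector $\alpha$, the ellipsoid with shape matrix
$$Q(\alpha):=\sum_{k=1}^KQ_k/\alpha_k$$
contains the Minkowski sum of the $\mathcal E(Q_k)$ [6]. The function $\det Q(\alpha)$ tends to infinity at the boundary of the simplex, so it has a minimizer $y$. Write $Q_*:=Q(y)$.

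The Lagrange condition says that $\tau(Q_*^{-1}Q_k)/y_k^2$ does not depend on $k$. Since $\sum_k\tau(Q_*^{-1}Q_k)/y_k=1$, we get
$$\tau(Q_*^{-1}Q_k)=y_k^2.\tag{2}$$

### B. Merging Two Ellipsoids

For $P,Q\in\mathbb S^d_+$, let $P\oplus Q$ be the matrix $P/(1-a)+Q/a$ of least determinant over $a\in(0,1)$. We call the minimizer $a=g(Q,P)$ the *weight* of $Q$. Equation (3) below is the optimality condition solved in [1], with $\beta=(1-a)/a$.

**Lemma 1.** *The weight $a=g(Q,P)$ is the unique solution of*
$$a=s\big(Q/a,\;P/(1-a)\big).\tag{3}$$
*It has the following properties.*

*(i) $g(Q,P)$ is nonincreasing in $P$.*

*(ii) $P+Q\preceq P+Q/a\preceq P\oplus Q\preceq2^d(P+Q)$.*

*(iii) Let $c,u>0$, $P\succeq cM\succeq0$ and $\ell=s(Q/u,M)$. Then $a\le\max\{\ell,\sqrt{u\ell/c}\}$. If $c=1$ and $a\le u$, then $a\le\sqrt{u\ell}$.*

*(iv) Let $P,Q$ be diagonal and depend on a parameter. If $Q_{ii}/P_{ii}\to\infty$ for $r$ indices $i$, then $\liminf a\ge r/d$. If also $Q_{ii}/P_{ii}\to0$ for all other indices, then $a\to r/d$.*

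*Proof.* The function $\varphi(b):=s(Q/b,P/(1-b))$ is continuous and nonincreasing on $(0,1)$, with values in $(0,1)$. Hence $b-\varphi(b)$ has exactly one zero. The derivative of $d^{-1}\log\det(P/(1-b)+Q/b)$ is $(b-\varphi(b))/(b(1-b))$, which proves (3). Enlarging $P$ lowers $\varphi$, which proves (i).

In (ii), only the last inequality needs proof. The eigenvalues of $(P+Q)^{-1}(P\oplus Q)$ are at least one, and comparison with $b=1/2$ shows that their product is at most $2^d$.

Both claims in (iii) follow from
$$a\le s(Q/a,cM)\le\max\{1,u/(ca)\}\,\ell,$$
which holds by (3) and (1).

For (iv), fix $b<r/d$. Eventually $\varphi(b)>b$, and then $a>b$. Exchanging the roles of $P$ and $Q$ gives the second claim. ∎

### C. Bracketings

A *bracketing* is a rooted tree $T$ with leaves $1,\dots,K$, in which every internal node $v$ has two children $v',v''$. Attach $P_v=Q_k$ to the leaf $v=k$, and $P_v=P_{v'}\oplus P_{v''}$ to each internal node. This merge gives the children weights $a(v')$ and $a(v'')$ that sum to one.

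Let $\alpha(v)$ be the product of the weights on the path from the root to $v$. Its values $\alpha_k$ at the leaves form a probability vector, and by induction
$$\sum_{k\text{ below }v}Q_k/\alpha_k=P_v/\alpha(v).\tag{4}$$
In particular, the pairwise computation returns $Q(\alpha)$. Its *loss* is
$$\rho:=\left(\frac{\operatorname{vol}\mathcal E(Q(\alpha))}{\operatorname{vol}\mathcal E(Q_*)}\right)^{1/d}.$$
Weights and losses are unchanged by an invertible linear change of coordinates.

**Remark 1.** Using the Löwner–John ellipsoid of the sum as the benchmark changes $\rho$ by a factor of at most $\sqrt{\pi/2}$, as is known [8]. Indeed, suppose that this ellipsoid is the unit ball, so that $\sum_k(z^\top Q_kz)^{1/2}\le\|z\|_2$. Averaging over a standard Gaussian $z$ gives $\sum_k\sqrt{\tau(Q_k)}\le\sqrt{\pi/2}$. The choice $\alpha_k\propto\sqrt{\tau(Q_k)}$ then yields $(\det Q_*)^{1/d}\le\tau(Q(\alpha))\le\pi/2$.

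## III. Analysis

### A. Final Shares

Define the *final share* of the $k$-th summand by
$$x_k:=\tau\big(Q(\alpha)^{-1}Q_k\big)/\alpha_k.$$
These numbers form a positive probability vector. We write $x(v)$ for the sum of the $x_k$ over the leaves below $v$.

**Lemma 2.** *We have $2\log\rho\le\mathrm{KL}(x\|\alpha)-2\,\mathrm{KL}(x\|y)$.*

*Proof.* Choose coordinates in which $Q_*=I$. Then $\tau(Q_k)=y_k^2$ by (2). Let $e_i$ be orthonormal eigenvectors of $Q(\alpha)$ with eigenvalues $\lambda_i$, and put $\pi_{ik}:=e_i^\top Q_ke_i/(d\,\alpha_k\lambda_i)$. Then
$$\sum_k\pi_{ik}=\frac1d,\qquad\sum_i\pi_{ik}=x_k,\qquad\sum_i\pi_{ik}\lambda_i=\frac{y_k^2}{\alpha_k}.$$
Jensen's inequality, applied for each $k$, gives
$$2\log\rho=\sum_{k}\sum_i\pi_{ik}\log\lambda_i\le\sum_kx_k\log\frac{y_k^2}{\alpha_kx_k}.$$
The right side equals $\mathrm{KL}(x\|\alpha)-2\,\mathrm{KL}(x\|y)$. ∎

**Lemma 3.** *Every node $v$ other than the root satisfies $x(v)\le a(v)$.*

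*Proof.* Let $w$ be the parent of $v$. By (4), $Q(\alpha)\succeq P_w/\alpha(w)$. Using (4) again, and then (3),
$$x(v)=\frac{\tau(Q(\alpha)^{-1}P_v)}{\alpha(v)}\le\frac{\tau(P_w^{-1}P_v)}{a(v)}=a(v).\qquad∎$$

### B. The Exact Worst Case

For $p,q\ge0$ with $p+q\le1$, let
$$\psi(p,q):=\eta(p+q)+q\log\frac q{1-p},\qquad\Psi(p,q):=\max\{\psi(p,q),\psi(q,p)\},$$
where the term $q\log(q/(1-p))$ is zero for $q=0$. This term lies in $[-\eta(q),0]$, so $\psi$ is continuous. For $p,q>0$, the value $\psi(p,q)$ is $p+q$ times the divergence of $(p,q)/(p+q)$ from $(p,1-p)$. Therefore
$$0\le\Psi(p,q)\le\eta(p+q),\qquad\Psi(p,0)=\eta(p).\tag{5}$$

**Theorem 1.** *For every bracketing $T$, the supremum of $2\log\rho$ over all dimensions and all inputs equals*
$$\Lambda(T):=\max_x\sum_{v\text{ internal}}\Psi\big(x(v'),x(v'')\big),$$
*where $x$ ranges over the probability vectors on the leaves.*

*Proof.* For an internal node $v$, abbreviate $p=x(v')$, $q=x(v'')$ and $a=a(v')$. Both $x_k$ and $\alpha_k$ factor along the path to $k$, so
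$$\mathrm{KL}(x\|\alpha)=\sum_{v\text{ internal}}\left[p\log\frac p{(p+q)a}+q\log\frac q{(p+q)(1-a)}\right].\tag{6}$$
Each term is convex in $a$. It equals $\psi(p,q)$ at $a=p$, and $\psi(q,p)$ at $a=1-q$. If $x$ is the vector of final shares, Lemma 3 gives $p\le a\le1-q$. Lemma 2 now gives $2\log\rho\le\Lambda(T)$.

For the converse, fix a positive rational probability vector $x$. Choose $d$ so that every $dx_k$ is an integer, and assign $dx_k$ of the coordinates to leaf $k$, their *owner*. Name the children of each internal node so that $\Psi=\psi(x(v'),x(v''))$ there.

For a coordinate $i$, say that $v'$ *wins* at $v$ if the owner of $i$ lies below $v'$, and that $v''$ wins otherwise. Let $n_i(v)$ be the number of losing nodes on the path from the root to $v$, including $v$. The owner of $i$ is the only leaf $k$ with $n_i(k)=0$. Take
$$Q_k:=\operatorname{diag}\big(\varepsilon^{n_1(k)},\dots,\varepsilon^{n_d(k)}\big),\qquad\varepsilon\downarrow0.$$

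We claim that $(P_v)_{ii}/\varepsilon^{n_i(v)}$ has a finite positive limit for all $v$ and $i$, and that $a(v')\to x(v')$ at each internal node. The first assertion is trivial at the leaves. Suppose that it holds at $v'$ and $v''$. Then $(P_{v'})_{ii}/(P_{v''})_{ii}$ tends to infinity on the $dx(v')$ coordinates where $v'$ wins, and to zero on the others. By Lemma 1(iv), $a(v')\to x(v')\in(0,1)$. The winning child has the same value of $n_i$ as $v$, so the first assertion holds at $v$. This proves the claim.

Thus $\alpha$ converges to a positive vector $\bar\alpha$, and
$$\det Q(\alpha)\to\prod_k\bar\alpha_k^{-dx_k},\qquad\det Q_*\le\det Q(x)\to\prod_kx_k^{-dx_k}.$$
Hence $\liminf2\log\rho\ge\mathrm{KL}(x\|\bar\alpha)$, which equals $\sum_v\Psi(x(v'),x(v''))$ by (6). Positive rational vectors are dense in the simplex and $\Psi$ is continuous, so the proof is complete. ∎

**Corollary 2.** *Every pairwise computation satisfies*
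$$\rho\le e^{(K-2)/(2e)}.$$
*For the sequential recursion $(\cdots((Q_1\oplus Q_2)\oplus Q_3)\cdots)\oplus Q_K$, this bound is the exact supremum for every $K$.*

*Proof.* By (5), the root contributes zero to $\Lambda(T)$, and each of the other $K-2$ internal nodes contributes at most $\max\eta=1/e$.

Conversely, let $T$ have height $H$. Put mass $1/e$ on a deepest leaf, and the remaining mass on a leaf in the other subtree of the root. Then (5) gives
$$\Lambda(T)\ge(H-1)/e.\tag{7}$$
The sequential recursion has $H=K-1$. ∎

### C. The Best Fixed Bracketing

In a balanced tree, each summand takes part in about $\log_2K$ merges, so one might expect a loss polynomial in $K$. This expectation fails when the dimension is unrestricted.

**Theorem 3.** *As $K\to\infty$,*
$$(1-o(1))\frac{\log^2K}{8\log2}\le\min_T\,\sup_{d,\,Q_1,\dots,Q_K}\log\rho\le(1+o(1))\frac{\log^2K}{4\log2}.$$
*The upper bound holds for every tree of height $\lceil\log_2K\rceil$.*

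*Proof.* By Theorem 1, the middle quantity is $\min_T\Lambda(T)/2$. Let $H$ be the height of $T$.

The nodes of depth $j$, together with the leaves of smaller depth, partition the leaves into at most $2^j$ sets. Hence the sum of $\eta(x(v))$ over the nodes of depth $j$ is at most $j\log2$. By (5), $\Lambda(T)\le\binom H2\log2$, which gives the upper bound.

For the lower bound, (7) suffices if $H\ge\log^2K$, because $e<4\log2$. Otherwise, put $h=\lfloor\frac12\log_2K\rfloor$, and let $m$ be the number of nodes whose subtree has height exactly $h$. These subtrees are disjoint.

Every node of height at least $h$ lies on a path from the root to one of these $m$ nodes, so there are at most $mH$ such nodes. Every leaf lies in a subtree of height less than $h$ rooted at a child of such a node. Therefore $K\le2mH\cdot2^{h-1}$, and $m\ge\sqrt K/\log^2K$.

Put mass $1/m$ on one deepest leaf in each of the $m$ subtrees. At least $mh$ internal nodes then have child masses $1/m$ and $0$. By (5),
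$$\Lambda(T)\ge h\log m\ge(1-o(1))\frac{\log^2K}{4\log2}.\qquad∎$$

## IV. Algorithms

We now keep the sequential recursion and choose the order of the summands. Once an order is fixed, number the summands by position. Write $P_1=Q_1$ and $P_k=P_{k-1}\oplus Q_k$, with weights $a_1=1$ and $a_k=g(Q_k,P_{k-1})$. Put
$$G_k:=\prod_{j>k}(1-a_j)^{-1},\qquad X_k:=x_1+\dots+x_k.$$
Thus $G_k$ is the factor by which later merges inflate the $k$-th summand, and $\alpha_k=a_k/G_k$. Lemma 3 gives $x_k\le a_k$ and
$$1-a_j\ge X_{j-1}\qquad(j\ge2).\tag{8}$$
Since $x_k/\alpha_k\le G_k$, Lemma 2 yields
$$2\log\rho\le\sum_kx_k\log G_k-2\,\mathrm{KL}(x\|y).\tag{9}$$

### A. Random Order

**Theorem 4.** *For every input, a uniformly random order gives $\mathbb E\log\rho\le2\log K$. For every $d\ge8$ and every $K$, there is an input with*
$$\mathbb E\log\rho\ge\frac{\log d-2}{2d}\log K-1.$$

*Proof.* By (9) and (8),
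$$2\log\rho\le\sum_{j\ge2}X_{j-1}\log\frac1{1-a_j}\le\sum_{j\ge2}\eta(1-a_j)\le\sum_{j\ge2}a_j.$$
For the upper bound it therefore suffices to prove $\mathbb Ea_k\le4/k$. This is trivial for $k\le4$, and we proceed by induction.

Let $k\ge5$ and $h=\lfloor k/2\rfloor$. For $j>h$ put $u_j=g(Q_j,P_h)$. By Lemma 1(i) and (ii), $a_j\le u_j$ and
$$P_{k-1}\succeq M:=\sum_{h<j<k}Q_j/u_j.$$
Lemma 1(iii) gives $a_k\le\sqrt{u_k\ell}$, where $\ell=s(Q_k/u_k,M)$.

Given the first $h$ positions, the summands in positions $h+1,\dots,k$ are exchangeable. The shares of the matrices $Q_j/u_j$ in their sum add up to one, so $\mathbb E\ell=1/(k-h)$. Also $\mathbb Eu_k=\mathbb Eu_{h+1}=\mathbb Ea_{h+1}$. The Cauchy–Schwarz inequality and the induction hypothesis give
$$(\mathbb Ea_k)^2\le\frac4{(h+1)(k-h)}\le\frac{16}{k^2}.$$

For the lower bound, take the matrices $\operatorname{diag}(1,\varepsilon^mI_{d-1})$ for $m=0,\dots,K-1$, and let $\varepsilon\downarrow0$. Giving parameter $1/2$ to the first matrix and $1/(2K-2)$ to each of the others shows that $\limsup\det Q_*\le2^dK^2$.

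Call a position $k\ge2$ a *record* if its exponent $m$ is smaller than all earlier ones. At a record, Lemma 1(ii) and (iv) give $\liminf a_k\ge1-1/d$. If there are $R$ records, the first diagonal entry of $P_K$ is thus at least $G_1\ge(1-o(1))d^R$. The other diagonal entries are at least one. So for each of the finitely many orders,
$$\liminf2d\log\rho\ge R\log d-2\log K-d\log2.$$
Now $\mathbb ER=\sum_{k=2}^K1/k\ge\log K-1$, and $(\log d+d\log2)/(2d)<1$. The claim follows for small $\varepsilon$. ∎

### B. An Order with Bounded Loss

The following algorithm merges random batches of increasing size, and sorts each batch before merging it. Sorting limits the inflation caused by the batch. Sampling makes the total weight of the remaining summands small. For a set $S$ of indices, we write $u(S)=\sum_{j\in S}u_j$ and $A(S)=\sum_{j\in S}A_j$.

**Algorithm 1.** Let $P$ be a uniformly random summand, and let $\mathcal R$ index the others. Put $n=\lfloor\sqrt{\log_2K}\rfloor$. For $i=n,n-1,\dots,0$, carry out the following stage with $p_i=2^{-i^2}$.

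1. *Weigh.* For $j\in\mathcal R$, compute $u_j=g(Q_j,P)$ and $A_j=Q_j/u_j$.
2. *Sample.* Draw $B\subseteq\mathcal R$ by including each index independently with probability $p_i$. Redraw until
$$u(B)\le4p_i\,u(\mathcal R),\qquad L:=\sum_{j\in\mathcal R\setminus B}s\big(A_j,A(B)\big)\le4/p_i.\tag{10}$$
3. *Sort.* Order $B$ from the back. If $S\subseteq B$ is the set not yet placed, give the last free position to an index $j\in S$ that minimizes $\tau(A(S)^{-1}A_j)/u_j$.
4. *Merge.* Replace $P$ by $P\oplus Q_j$ for each $j\in B$, from first to last. Remove $B$ from $\mathcal R$.

Since $p_0=1$, every summand is eventually merged. The algorithm does not use the joint optimum $y$.

**Lemma 4.** *Each draw satisfies (10) with probability at least $1/2$. Consequently, a given summand is merged in stage $i$ with probability at most $2p_i$.*

*Proof.* Write $p=p_i$. Clearly $\mathbb Eu(B)=p\,u(\mathcal R)$. The quantity $s(A_j,A(B\setminus\{j\}))$ is independent of whether $j\in B$. Therefore
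$$\mathbb EL=\frac{1-p}p\;\mathbb E\sum_{j\in B}s\big(A_j,A(B\setminus\{j\})\big)\le\frac1p,$$
because the sum equals one whenever $B$ is nonempty. By Markov's inequality, each condition in (10) fails with probability at most $1/4$. Conditioning on acceptance thus at most doubles any probability. ∎

Sorting does not control every merge in a batch. The next lemma shows that it controls all but one.

**Lemma 5.** *Let $P'$ be the matrix at the end of a stage with nonempty batch $B$. There is an index $h\in B$, called the pivot, such that*
$$\omega:=\prod_{j\in B\setminus\{h\}}(1-a_j)^{-1}$$
*satisfies*
$$\omega\le\max\{2,4u(B)\},\qquad P'\succeq\max\{1,\omega/4\}\,A(B).\tag{11}$$

*Proof.* Number the batch $1,\dots,m$ in merging order, and put $V_k=u_1+\dots+u_k$. In the sorting step, the numbers $\tau(A(S)^{-1}A_j)$, $j\in S$, sum to one. The smallest ratio is therefore at most $1/u(S)$, that is,
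$$s(A_k,\,A_1+\dots+A_{k-1})\le u_k/V_k.\tag{12}$$
Lemma 1(i) and (ii) give $a_k\le u_k$ and $P'\succeq\sum_kQ_k/a_k\succeq A(B)$.

Put $W_k=\prod_{j\le k}(1-a_j)^{-1}$ and $w_k=W_k-W_{k-1}=a_kW_k$, with $W_0=1$. Let $P$ be the matrix at the start of the stage. By induction, the matrix after $k$ merges is $W_kN_k$, where
$$N_k=P+\sum_{j\le k}Q_j/w_j.$$
In this notation, (3) reads $a_k=s(Q_k/w_k,N_{k-1})$.

Let $h$ be the first index with $V_h\ge1/2$, or $h=m$ if there is none. Put $c=4/(1-a_h)$. Since $\prod_{j<h}(1-a_j)\ge1-V_{h-1}>1/2$, we have $W_{h-1}\le2$ and $W_h\le c/2$. Hence $w_j\le cu_j$ for $j\le h$. If $h<m$, we also have $W_h\le cV_h$.

We claim that $w_k\le cu_k$ and $W_k\le cV_k$ for all $k>h$. Assume that $w_j\le cu_j$ for $j<k$ and that $W_{k-1}\le cV_{k-1}$, and suppose that $w_k>cu_k$. Then
$$Q_k/w_k\preceq A_k/c,\qquad N_{k-1}\succeq(A_1+\dots+A_{k-1})/c.$$
By (12), $a_k\le u_k/V_k$. It follows that
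$$w_k=W_{k-1}\frac{a_k}{1-a_k}\le cV_{k-1}\frac{u_k}{V_{k-1}}=cu_k,$$
a contradiction. So $w_k\le cu_k$, and $W_k=W_{k-1}+w_k\le cV_k$, as claimed.

Finally, $\omega=4W_m/c$. This is at most $2$ if $h=m$, and at most $4V_m$ otherwise. Moreover,
$$P'=W_mN_m\succeq(W_m/c)A(B)=(\omega/4)A(B).\qquad∎$$

For an empty batch we set $\omega=1$, and (11) still holds. Let $\omega_i$ be the value of $\omega$ in stage $i$. Let $U_i$ be the value of $u(\mathcal R)$ at the start of stage $i$, and put $U_{-1}=0$. By the second inequality in (11), a stage with large inflation also makes the remaining weights small. The next lemma makes this quantitative.

**Lemma 6.** *For $0\le i\le n$, we have $\omega_0\omega_1\cdots\omega_i\le2^{i^2+11i+16}$.*

*Proof.* Consider stage $i$, and abbreviate $U=U_i$, $U'=U_{i-1}$, $p=p_i$ and $\omega=\omega_i$. For $j\in\mathcal R\setminus B$ we have $g(Q_j,P')\le u_j$, so $U'\le U$.

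By (11), Lemma 1(iii) applies to these weights with $M=A(B)$, both for $c=1$ and for $c=\omega/4$. Summing over $j$ and using the Cauchy–Schwarz inequality, we get
$$U'\le\sqrt{UL},\qquad U'\le L+2\sqrt{UL/\omega}.\tag{13}$$

The first inequality and (10) give $U_{i-1}\le2\sqrt{2^{i^2}U_i}$. Since $U_n\le K<2^{(n+1)^2}$, downward induction yields
$$U_i\le2^{i^2+4i+8}.\tag{14}$$

By (10) and (11), $\omega\le\max\{2,16pU\}$. If $pU\ge1$, the second inequality in (13) gives
$$\omega U'\le\omega L+2\sqrt{\omega UL}\le64U+16U=80U.$$
If $pU<1$, then $\omega U'\le16U$. In both cases $\omega\le2+16U$, and therefore
$$\omega_i(1+U_{i-1})\le2^7(1+U_i).$$
Multiplying these inequalities over stages $0,\dots,i$ gives $\omega_0\cdots\omega_i\le2^{7(i+1)}(1+U_i)$. Now apply (14). ∎

It remains to account for the pivots. A pivot may inflate its predecessors by a large factor. By (8), this can happen only when those predecessors have small final share, and then the inflation costs little volume.

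**Theorem 5.** *For all $d$, $K$ and $Q_1,\dots,Q_K\in\mathbb S^d_+$, Algorithm 1 satisfies*
$$\mathbb E\log\rho\le45.$$
*In particular, every input has an order for which the sequential recursion has $\rho\le e^{45}$.*

*Proof.* Let $B_i$ be the batch of stage $i$, and add the initial summand to $B_n$. Put
$$\xi_i=\sum_{k\in B_i}x_k,\qquad\zeta_i=\sum_{k\in B_i}y_k.$$
The value of $y$ on each summand does not depend on the random choices. Lemma 4 and $1/K\le p_n$ therefore give
$$\mathbb E\zeta_i\le3p_i\le2^{2-i^2}.\tag{15}$$

Let $k\in B_i$. At most $i+1$ pivots come after position $k$. By (8), each contributes a factor of at most $1/X_k$ to $G_k$. Lemma 6 bounds the product of all the other factors, so
$$G_k\le2^{i^2+11i+16}\,X_k^{-(i+1)}.$$
The number $X_k$ is at least the partial sum of $x$ within $B_i$ up to $k$. Since $\log(1/r)$ is decreasing in $r$,
$$\sum_{k\in B_i}x_k\log\frac1{X_k}\le\int_0^{\xi_i}\log\frac1r\,dr=\xi_i\log\frac e{\xi_i}.$$
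The log-sum inequality gives $\mathrm{KL}(x\|y)\ge\sum_i\xi_i\log(\xi_i/\zeta_i)$, where empty batches are omitted. Substituting these three bounds in (9), we obtain
$$2\log\rho\le\sum_i\xi_i\left[\log\big(2^{i^2+11i+16}\zeta_i^2\big)+(i+3)\log\frac e{\xi_i}\right].$$

Put $t_i=i+3$ and $b_i=\big(2^{i^2+11i-90}\zeta_i^2\big)^{1/t_i}$. Since $\sum_i\xi_i=1$ and $\xi\log(eb/\xi)\le b$ for all $\xi,b>0$,
$$2\log\rho\le106\log2+\sum_it_i\,\xi_i\log\frac{eb_i}{\xi_i}\le106\log2+\sum_it_ib_i.$$
The map $\zeta\mapsto\zeta^{2/t_i}$ is concave, so (15) gives
$$\mathbb Eb_i\le2^{(-i^2+11i-86)/t_i}=2^{17-t_i-128/t_i}\le2^{1-t_i/2},$$
where the last step uses $t/2+128/t\ge16$. Hence
$$2\,\mathbb E\log\rho\le106\log2+\sum_{t\ge1}t\,2^{1-t/2}<73.5+16.5=90.\qquad∎$$

**Remark 2.** Algorithm 1 solves $O(K\sqrt{\log K})$ two-summand problems and performs $O(K^2)$ matrix operations in expectation. We do not propose it as a faster way to solve the joint problem, and its constant is too large to be a numerical certificate. It shows that reordering alone removes all growth of the loss with $K$.

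## V. Examples

In each example the summands are diagonal and $\varepsilon\downarrow0$. The limiting weights follow from Lemma 1(ii) and (iv).

### A. 2D Example

Take $Q_k=\operatorname{diag}(\varepsilon^{k-1},\varepsilon^{K-k})$. These ellipses have equal areas, and their sum tends to the square $[-1,1]^2$. We have $\det Q(\alpha)\ge1/(\alpha_1\alpha_K)\ge4$, and the value $4$ can be approached as $\varepsilon\downarrow0$. So $\det Q_*\to4$.

In the given order, every weight $a_k$ with $k\ge2$ tends to $1/2$, and $P_K\to\operatorname{diag}(2^{K-1},2)$. The area ratio tends to $2^{(K-2)/2}$, which is already $2$ for four ellipses.

If $Q_1$ and $Q_K$ are merged first, their merge tends to $2I$. The other summands tend to zero, and the area ratio tends to one.

### B. 3D Example

Take $Q_k=\operatorname{diag}(\varepsilon^{k-1},\varepsilon^{K-k},\varepsilon^{K-k})$. Now $a_k\to2/3$ for $k\ge2$, and
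$$P_K\to\operatorname{diag}\big(3^{K-1},\tfrac32,\tfrac32\big),\qquad\det Q_*\to\tfrac{27}4.$$
Thus $\rho\to3^{(K-2)/6}\approx1.2009^{K-2}$. The supremum over all dimensions in Corollary 2 is approximately $1.2019^{K-2}$, so the worst rate is nearly reached in $\mathbb R^3$.

### C. An Example in Which Every Order Loses

**Proposition 1.** *For every $C<e^{1/4}$, there is an input for which every order gives $\rho>C$.*

*Proof.* Let $d=K$. Let $Q_k$ be diagonal, with $k$-th entry $1$ and all other diagonal entries $\varepsilon^k$. Equal parameters give $\limsup\det Q_*\le K^K$.

Fix an order. The limiting weight $\bar a_m$ at position $m\ge2$ is $(K-m+1)/K$ if that summand has a smaller label than all its predecessors. Otherwise it is $1/K$. Bernoulli's inequality gives $K-m+1\le\big(\frac{K-1}{m-1}\big)^{m-1}$, so in both cases
$$\bar a_m(1-\bar a_m)^{m-1}\le\frac1K\Big(1-\frac1K\Big)^{m-1}.$$
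Let $\bar\alpha$ be the limit of the parameter vector. Then
$$\lim\det P_K=\prod_k\bar\alpha_k^{-1}=\prod_{m=2}^K\frac1{\bar a_m(1-\bar a_m)^{m-1}}\ge K^{K-1}\Big(\frac K{K-1}\Big)^{K(K-1)/2}.$$
For every order, it follows that
$$\liminf\log\rho\ge\frac{K-1}4\log\frac K{K-1}-\frac{\log K}{2K}.$$
The right side tends to $1/4$ as $K\to\infty$. ∎

## VI. Conclusions

The accuracy of the pairwise MVOE computation depends on how the sum is arranged. Over all dimensions and inputs, the worst-case value of $\log\rho$ is as follows.

| Arrangement | Worst-case $\log\rho$ |
|---|---|
| Given order | exactly $(K-2)/(2e)$ |
| Best bracketing fixed in advance | $\Theta(\log^2K)$ |
| Uniformly random order, in expectation | $\Theta(\log K)$ |
| Best order for the data, supremum over $K$ | between $1/4$ and $45$ |

Our lower bounds use summands of very different shapes and scales, so they are consistent with the small gaps observed in [1], [2]. We have not determined the sharp constants in the last three rows.
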